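\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Limits on Improving Antithetic Sampling\\ by Recombining Inner Samples in Nested Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each level of a nested Multi-Level Monte Carlo estimator compares an approximation with $2N$ inner samples to one with $N$. Boumezoued, Cherchali, Lemaire, Pagès and Truc proved that the antithetic construction of a level never has a larger variance than the standard one, whatever the payoff. We determine how much more can be gained by a \emph{coupling}, meaning any randomized function of the outer scenario and the same $2N$ inner samples that is unbiased for every inner distribution. First, for any payoff with square-integrable approximations, every variance decay exponent $\beta<2$ reached by some coupling is also reached by antithetic sampling. Second, when second moments are integrated over the threshold, no coupling gains more than a factor $3$ for payoffs with square-integrable second differences, or more than $1+2^{\beta-1}$ for payoffs homogeneous of degree $\beta-\frac12$ with $0<\beta<2$. These two bounds hold for every $N$ and every square-integrable model, and both constants are optimal. For loss probabilities, antithetic sampling exactly halves the second moment of the standard level, and the largest possible threshold-integrated gain over that level is $2+\sqrt2$. Under local regularity conditions, the same constant governs the variance at a fixed threshold as $N\to\infty$.
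\end{abstract}

\section{Introduction}

Consider two independent random vectors $X$ and $U$ on a probability space $(\Omega,\mathcal F,\Pp)$, and a real Borel function $F$. Our only standing assumption is that $Z:=F(X,U)$ is square integrable. We write $L:=\E[Z|X]$ and $\sigma^2(X):=\Var[Z|X]$. Given a Borel payoff $f:\R\to\R$, nested simulation \cite{GJ} estimates
\[
I:=\E[f(L)].
\]
In risk management $L$ is a future loss. The payoff $\ind_{x\le u}$ then gives its distribution function, and the payoff $(x-u)_+$ gives the expected excess over the threshold $u$.

\begin{definition}
Let $(U_i)_{i\ge1}$ be i.i.d.\ copies of $U$, independent of $X$. The \emph{inner samples} are $Z_i:=F(X,U_i)$. For $N\ge1$ we set
\[
\hat E_N:=\frac1N\sum_{i=1}^NZ_i,\qquad Y_N:=f(\hat E_N),\qquad Y_N':=f\Big(\frac1N\sum_{i=N+1}^{2N}Z_i\Big).
\]
The \emph{standard} and the \emph{antithetic} levels of size $2N$ are
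\[
\Delta Y^S_{2N}:=Y_{2N}-Y_N,\qquad \Delta Y^A_{2N}:=Y_{2N}-\tfrac12(Y_N+Y_N').
\]
\end{definition}

Fix an integer $K\ge1$ and put $K_r=K2^{r-1}$. The Multi-Level Monte Carlo (MLMC) estimator of Giles \cite{Giles} and its weighted version by Lemaire--Pagès \cite{LP} both have the form
\begin{equation}\label{eq:mlmc}
\hat I=\frac1{J_1}\sum_{j=1}^{J_1}Y^j_{K_1}+\sum_{r=2}^R\frac{A_r^R}{J_r}\sum_{j=1}^{J_r}D^j_{K_r}.
\end{equation}
Here the $A_r^R$ are deterministic weights, all terms are independent, and $D^j_{2N}$ is a copy of a variable $D_{2N}$ with mean $\E[Y_{2N}-Y_N]$. Suppose that an outer scenario costs $\tau$ inner samples. With the best allocation of the $J_r$, and up to rounding, the cost of reaching a given variance is proportional to
\[
\Big(\sqrt{(\tau+K_1)\Var[Y_{K_1}]}+\sum_{r=2}^R|A_r^R|\sqrt{(\tau+K_r)\Var[D_{K_r}]}\Big)^2
\]
(see \cite{BCLPT}, Section 3.2). A limit on the reduction of the level variances is therefore a limit on the reduction of the cost, for all weights and all $\tau$.

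Antithetic levels appear in Haji-Ali \cite{HA} and Bujok--Hambly--Reisinger \cite{BHR}. For sufficiently regular payoffs they increase the exponent $\beta$ in the bound $\Var[D_{2N}]\le V(2N)^{-\beta}$ (see also \cite{GLP}, and \cite{LLSZ}, Remark 1). For indicator payoffs, Giles--Haji-Ali (\cite{GHA}, Remark 2.3) point out that in their setting only a constant can be gained. Boumezoued et al.\ (\cite{BCLPT}, Theorem 1) proved that, whenever $Y_N$ and $Y_{2N}$ are square integrable,
\begin{equation}\label{eq:source}
\Var[\Delta Y^S_{2N}]-\Var[\Delta Y^A_{2N}]=\tfrac12\E\big[\Var[Y_N|X]\big].
\end{equation}
In a life insurance model with an indicator payoff, they measured a gain close to $2$. This gain requires no additional simulation, so one may ask how much a better use of the same samples could add to it. We compare the antithetic level with the following class.

\begin{definition}\label{def:coupling}
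A \emph{coupling} of size $2N$ for $f$ is a variable $D_{2N}=g(X,Z_1,\dots,Z_{2N},\zeta)$, where $\zeta$ is an independent random seed and $g$ is a Borel function with the following property. For every $x$, and for all i.i.d.\ variables $\tilde Z_1,\dots,\tilde Z_{2N}$ that take finitely many values and are independent of $\zeta$,
\[
\E\big[g(x,\tilde Z_1,\dots,\tilde Z_{2N},\zeta)\big]=\E\Big[f\Big(\frac1{2N}\sum_{i=1}^{2N}\tilde Z_i\Big)-f\Big(\frac1N\sum_{i=1}^N\tilde Z_i\Big)\Big].
\]
A coupling that is not square integrable is assigned infinite variance.
\end{definition}

A coupling may process the samples in any way, but its validity must not depend on the inner distribution. It has the sampling cost $\tau+2N$ prescribed in \cite{BCLPT}. Methods that draw additional inner samples, choose their number adaptively \cite{GHA}, or exploit the structure of $F$, as preintegration does \cite{XW}, lie outside this class and outside our lower bounds.

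The best coupling is identified by a classical theorem of Halmos \cite{Halmos}: it is the $U$-statistic that averages the antithetic level over all splittings of the sample into two halves. Burroni et al.\ \cite{BTDS} used such averages in variational inference, and showed that $k$ random splittings realize a fraction $1-1/k$ of the available reduction. These results do not say how large the available reduction is. Hoeffding's lower bound on the variance of a $U$-statistic \cite{Hoeffding} does not settle this either, since it involves only the first-order projection, which may vanish. Minimax lower bounds for nested simulation, such as those of Nguyen \cite{Nguyen}, cover more algorithms than ours, but they concern a worst-case model and hold up to constant factors.

In this paper we bound the gain of the best coupling in each individual model. Theorem \ref{thm:rate} shows that, for any payoff with square-integrable approximations, antithetic sampling reaches every exponent $\beta<2$ that some coupling reaches. Our main result, Theorem \ref{thm:sharp}, concerns second moments integrated over the threshold. It gives the optimal bound $3$ for payoffs with square-integrable second differences, and the optimal bound $1+2^{\beta-1}$ for payoffs homogeneous of degree $\beta-\frac12$, $0<\beta<2$. The second constant is the one suggested by the central limit theorem. The main work is to prove that no sample size and no inner distribution, however skewed or close to a lattice, gives a larger gain. For an indicator at a fixed threshold, Theorem \ref{thm:fixed} gives a sharp inequality between consecutive levels in every model. Finally, Theorem \ref{thm:limit} computes the limiting variances at a fixed threshold under local regularity conditions. To our knowledge the bounds of Theorems \ref{thm:rate}--\ref{thm:fixed} are new.

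\section{Couplings and the rate of variance decay}

This section recalls the form of the best coupling, and then compares its rate of variance decay with the antithetic rate.

\subsection{The best coupling}

\begin{definition}
A \emph{half} is a subset $B\subset\{1,\dots,2N\}$ with $N$ elements. For a half $B$, let
\[
W_B:=\frac1{2N}\Big(\sum_{i\in B}Z_i-\sum_{i\notin B}Z_i\Big),\qquad
\Delta_B:=f(\hat E_{2N})-\tfrac12\big(f(\hat E_{2N}+W_B)+f(\hat E_{2N}-W_B)\big).
\]
The \emph{complete} coupling and the \emph{$k$-split} coupling are
\[
\Delta Y^\star_{2N}:=\binom{2N}N^{-1}\sum_B\Delta_B,\qquad \Delta Y^{(k)}_{2N}:=\frac1k\sum_{j=1}^k\Delta_{B_j},
\]
where $B_1,\dots,B_k$ are independent uniform halves, independent of the samples.
\end{definition}

The averages over $B$ and over its complement are $\hat E_{2N}\pm W_B$, so $\Delta Y^A_{2N}=\Delta_{\{1,\dots,N\}}$. Let $\mathcal G$ be the $\sigma$-field generated by $X$ and the order statistics of $Z_1,\dots,Z_{2N}$.

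\begin{proposition}[after Halmos \cite{Halmos}]\label{prop:halmos}
Every integrable coupling satisfies $\E[D_{2N}|\mathcal G]=\Delta Y^\star_{2N}$. Consequently $\Delta Y^\star_{2N}$ has the smallest second moment and the smallest variance among all couplings.
\end{proposition}

\begin{proof}
For $z\in\R^{2N}$, average $\E[g(x,z,\zeta)]$ over the permutations of the coordinates of $z$, and subtract the function of $z$ that defines $\Delta Y^\star_{2N}$. The result $g_0(x,z)$ is symmetric in $z$, and has mean zero under $\nu^{\otimes 2N}$ for every finitely supported law $\nu$.

Fix $z$, and let $\nu$ range over the laws carried by its coordinates. The mean of $g_0(x,\cdot)$ is a homogeneous polynomial in the weights of $\nu$. It vanishes on the simplex, so all its coefficients are zero. One of them is a positive multiple of $g_0(x,z)$, hence $g_0=0$. Since the $Z_i$ are exchangeable given $X$, conditioning on $\mathcal G$ amounts to averaging over $\zeta$ and over permutations. This proves the identity, and Jensen's inequality gives the rest.
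\end{proof}

Given the samples, the $\Delta_{B_j}$ are i.i.d.\ with mean $\Delta Y^\star_{2N}$. As in \cite{BTDS}, it follows that
\begin{equation}\label{eq:ksplit}
\E\big[(\Delta Y^{(k)}_{2N})^2\big]=\frac1k\,\E\big[(\Delta Y^A_{2N})^2\big]+\Big(1-\frac1k\Big)\E\big[(\Delta Y^\star_{2N})^2\big].
\end{equation}
The complete coupling can thus be approached with $O(kN)$ arithmetic operations and no new evaluation of $F$.

\subsection{Optimality of the antithetic rate}

\begin{theorem}\label{thm:rate}
Assume that $Y_{K_r}$ is square integrable for all $r\ge1$, and let $0<\beta<2$. If some couplings satisfy $\Var[D_{K_r}]\le VK_r^{-\beta}$ for all $r\ge2$, then for all $r\ge2$
\[
\Var[\Delta Y^A_{K_r}]\le\Big(1+\frac1{(2^{-\beta/2}-\frac12)^2}\Big)\frac V{K_r^\beta}+\frac{4K^2\,\Var[Y_K]}{K_r^2}.
\]
In particular $\Var[\Delta Y^A_{K_r}]=O(K_r^{-\beta})$.
\end{theorem}

The proof uses the Hoeffding decomposition \cite{Hoeffding,ES} in the variables $U_i$, with $X$ held fixed. A square-integrable function $G$ of $(X,U_1,\dots,U_n)$ is the orthogonal sum, over $T\subset\{1,\dots,n\}$, of the variables
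\[
G_T:=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\,\E[G\,|\,X,(U_i)_{i\in T'}].
\]
The maps $P_jG:=\sum_{|T|=j}G_T$ and $\Pi:=\sum_{j\ge2}P_j$ are orthogonal projections, and their values do not change when $n$ is enlarged. We write $\|\cdot\|$ for the norm of $L^2(\Pp)$. The contraction in the next proposition is of the same kind as the one behind the maximal correlation theorem of Dembo--Kagan--Shepp \cite{DKS}.

\begin{proposition}\label{prop:hoeffding}
If $Y_N$ and $Y_{2N}$ are square integrable, then
\begin{align}
\Var[\Delta Y^A_{2N}]&\le\Var[\Delta Y^\star_{2N}]+\tfrac12\|\Pi Y_N\|^2,\label{eq:gap}\\
\|\Pi Y_{2N}\|&\le\Var[\Delta Y^\star_{2N}]^{1/2}+\tfrac12\|\Pi Y_N\|.\label{eq:rec}
\end{align}
\end{proposition}

\begin{proof}
Put $\tilde Y:=\frac12(Y_N+Y_N')$ and $\bar Y:=\E[\tilde Y|\mathcal G]=Y_{2N}-\Delta Y^\star_{2N}$. Since $Y_N$ is symmetric, there are symmetric kernels $h_j$ such that $(Y_N)_T=h_j(X,(U_i)_{i\in T})$ when $|T|=j$. Thus $e_j:=\|P_jY_N\|^2=\binom Nj\|h_j\|^2$.

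A uniform half contains a given set of size $j$ with probability $\lambda_j=\binom Nj/\binom{2N}j$. Hence $\bar Y_T=\lambda_jh_j(X,(U_i)_{i\in T})$ for every $T\subset\{1,\dots,2N\}$ of size $j\le N$, the higher components vanish, and
\[
\|P_j\bar Y\|^2=\lambda_j^2\binom{2N}j\|h_j\|^2=\lambda_je_j .
\]
We also have $P_0\tilde Y=P_0\bar Y$ and $\|P_j\tilde Y\|^2=e_j/2$ for $j\ge1$. Because $\lambda_1=\frac12$,
\[
\Var[\Delta Y^A_{2N}]-\Var[\Delta Y^\star_{2N}]=\|\tilde Y-\bar Y\|^2=\|\tilde Y\|^2-\|\bar Y\|^2=\sum_{j=2}^N\big(\tfrac12-\lambda_j\big)e_j,
\]
which gives (\ref{eq:gap}). Next, $\lambda_j\le\frac14$ for $j\ge2$, so $\|\Pi\bar Y\|\le\frac12\|\Pi Y_N\|$. As $\Pi$ annihilates constants, $\|\Pi\Delta Y^\star_{2N}\|^2\le\Var[\Delta Y^\star_{2N}]$. Applying $\Pi$ to $Y_{2N}=\Delta Y^\star_{2N}+\bar Y$ gives (\ref{eq:rec}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
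By Proposition \ref{prop:halmos}, $\Var[\Delta Y^\star_{K_r}]\le VK_r^{-\beta}$. Iterating (\ref{eq:rec}) gives
\[
\|\Pi Y_{K_{r-1}}\|\le\sqrt V\sum_{j=2}^{r-1}2^{-(r-1-j)}K_j^{-\beta/2}+2^{2-r}\|\Pi Y_K\|
\le\frac{\sqrt V\,K_r^{-\beta/2}}{2^{-\beta/2}-\frac12}+\frac{2K}{K_r}\Var[Y_K]^{1/2}.
\]
Insert this in (\ref{eq:gap}) and use $\frac12(x+y)^2\le x^2+y^2$.
\end{proof}

\begin{remark}
Above the exponent $2$, antithetic sampling can be beaten. Take $f(x)=x^2$ and $Z=X+U$, with $X$ and $U$ standard Gaussian. Then $\Delta_B=-W_B^2$ and $\Delta Y^\star_{2N}=-s^2/(2N)$, where $s^2$ is the unbiased sample variance of $Z_1,\dots,Z_{2N}$. Therefore
\[
\Var[\Delta Y^A_{2N}]=\frac2{(2N)^2},\qquad\Var[\Delta Y^\star_{2N}]=\frac2{(2N)^2(2N-1)}.
\]
\end{remark}

\section{Sharp bounds on the variance reduction}\label{sec:sharp}

We now turn from exponents to constants. At a single threshold and a single level, the gain has no bound that is uniform in $N$ and in the model (see Remark \ref{rem:single}). Such a bound exists once we integrate over the threshold. This criterion is the relevant one when the same samples serve for all thresholds, as they do in the quantile estimator of \cite{BCLPT}.

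\subsection{The threshold-integrated second moment}

\begin{definition}
For $w\in\R$, let $\delta_wf:=f-\frac12\big(f(\cdot+w)+f(\cdot-w)\big)$. The payoff $f$ is \emph{admissible} if $\delta_wf\in L^2(\R)$ for all $w$. It is \emph{of order} $\beta\in(0,2)$ if $f(\lambda x)=\lambda^{\beta-1/2}f(x)$ for all $\lambda>0$ and $x\ne0$.

If $D_{2N}(u)$ is a coupling for $f(\cdot-u)$ that depends measurably on $u\in\R$, we set
\[
\cE[D_{2N}]:=\int_\R\E\big[D_{2N}(u)^2\big]\,du\in[0,+\infty].
\]
\end{definition}

Admissibility requires no smoothness: every function in $L^2(\R)$ is admissible. So is every payoff of order $\beta$, because $|\delta_wf|^2$ has singularities of order at most $|x|^{2\beta-1}$ and is $O(|x|^{2\beta-5})$ at infinity. The indicator $\ind_{x\le0}$ has order $\frac12$ and the call payoff $x_+$ has order $\frac32$. The proof below shows that, for Gaussian inner noise, the order is the decay exponent of $\cE[\Delta Y^A_{2N}]$.

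\begin{theorem}\label{thm:sharp}
For every square-integrable model, every $N\ge1$ and every family of couplings $D_{2N}(u)$, the following bounds hold.
\begin{enumerate}
\item If $f$ is admissible, then $\cE[\Delta Y^A_{2N}]\le3\,\cE[D_{2N}]$.
\item If $f$ is of order $\beta\in(0,2)$, then $\cE[\Delta Y^A_{2N}]\le(1+2^{\beta-1})\,\cE[D_{2N}]$.
\end{enumerate}
Neither constant can be lowered. Indeed, if $f$ is of order $\beta$ with $\|\delta_1f\|_{L^2(\R)}>0$, and $Z=X+U$ with $U$ standard Gaussian, then $\cE[\Delta Y^A_{2N}]/\cE[\Delta Y^\star_{2N}]\to1+2^{\beta-1}$ as $N\to\infty$.
\end{theorem}

The optimal gain is thus $1+1/\sqrt2\approx1.71$ for loss probabilities and $1+\sqrt2\approx2.41$ for the expected excess. We prove the theorem through three propositions, which rely on the lemmas of Appendix \ref{apx}.

\subsection{A spectral representation}

Conditionally on $X$, define for $\xi\ge0$ and $s\ge0$
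\[
t(\xi):=1-\big|\E[e^{i\xi Z/(2N)}|X]\big|,\qquad\Phi(s):=1-(1-s)_+^{2N},\qquad\Psi(s):=\Phi(s/2)-\tfrac12\Phi(s).
\]
The function $\Phi$ is concave and nondecreasing, with $\Phi(s)\le2Ns$. By concavity, $\Psi$ is nonnegative and nondecreasing. Let $B,B'$ be independent uniform halves, independent of the samples. Put $H:=|B\cap B'|$ and
\[
a(\xi):=\E\big[(1-\cos\xi W_B)^2\big|X\big],\qquad a^\star(\xi):=\E\big[(1-\cos\xi W_B)(1-\cos\xi W_{B'})\big|X\big].
\]
By the Cauchy--Schwarz inequality, $0\le a^\star\le a$.

\begin{proposition}\label{prop:spectral}
Let $f$ be admissible. There is a $\sigma$-finite measure $\omega$ on $(0,\infty)$, depending only on $f$, such that
\begin{equation}\label{eq:spectral}
\cE[\Delta Y^A_{2N}]=\E\int a\,d\omega,\qquad\cE[\Delta Y^\star_{2N}]=\E\int a^\star d\omega.
\end{equation}
If $f$ is of order $\beta$, then $\omega$ is a multiple of $\omega_\beta(d\xi):=\xi^{-1-2\beta}d\xi$. Moreover,
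\begin{align}
a(\xi)&=2\Phi(t(\xi))-\tfrac12\Phi(t(2\xi)),\label{eq:a}\\
a^\star(\xi)&=1-2(1-t(\xi))^{2N}+\E\big[(1-t(2\xi))^{2H}\big|X\big]\ \ge\ a(\xi)-\Psi(t(2\xi)).\label{eq:astar}
\end{align}
\end{proposition}

\begin{proof}
We use the unitary Fourier transform and set $\tilde f(\xi):=\widehat{\delta_1f}(\xi)/(1-\cos\xi)$. Transforming the identity $\delta_1\delta_wf=\delta_w\delta_1f$ gives $\widehat{\delta_wf}(\xi)=(1-\cos w\xi)\tilde f(\xi)$ almost everywhere. With $\omega(d\xi):=2|\tilde f(\xi)|^2d\xi$, Plancherel's theorem yields
\[
\int_\R\delta_wf\,\delta_{w'}f=\int_0^\infty(1-\cos w\xi)(1-\cos w'\xi)\,\omega(d\xi).
\]
For the payoff $f(\cdot-u)$ we have $\Delta_B=(\delta_{W_B}f)(\hat E_{2N}-u)$. Integrating in $u$ for fixed samples, and then taking expectations, gives (\ref{eq:spectral}) by Tonelli's theorem.

If $f$ is of order $\beta$, then $\delta_\lambda f(x)=\lambda^{\beta-1/2}\delta_1f(x/\lambda)$ almost everywhere. Hence, for each $\lambda>0$, $\tilde f(\xi)=\lambda^{\beta+1/2}\tilde f(\lambda\xi)$ almost everywhere. By Fubini's theorem, $\xi^{\beta+1/2}\tilde f(\xi)$ is almost everywhere constant on $(0,\infty)$.

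The variable $W_B$ contains $N$ terms of each sign, so $\E[\cos\xi W_B|X]=(1-t(\xi))^{2N}$. Formula (\ref{eq:a}) follows from $(1-\cos x)^2=2(1-\cos x)-\frac12(1-\cos2x)$. Next,
\[
W_B+W_{B'}=\frac2{2N}\Big(\sum_{i\in B\cap B'}Z_i-\sum_{i\notin B\cup B'}Z_i\Big)
\]
contains $H$ terms of each sign. Likewise $W_B-W_{B'}$ contains $N-H$ terms of each sign, and $N-H$ has the same law as $H$. The identity $2\cos x\cos y=\cos(x+y)+\cos(x-y)$ now gives the equality in (\ref{eq:astar}). By Lemma \ref{lem:hyper}, the last term of that equality is at least $(1-t(2\xi)/2)^{2N}$. Therefore
\[
a^\star(\xi)\ge2\Phi(t(\xi))-\Phi(t(2\xi)/2)=a(\xi)-\Psi(t(2\xi)).\qedhere
\]
\end{proof}

From now on the inner distribution enters only through Lemma \ref{lem:t}. It states that $\sqrt t$ is subadditive and that, with $\kappa:=\sigma^2(X)/(8N^2)$,
\begin{equation}\label{eq:t}
t(\xi)\le\kappa\xi^2,\qquad t(\xi)/\xi^2\underset{\xi\to0}\longrightarrow\kappa.
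\end{equation}

\subsection{The bound for general payoffs}

\begin{proposition}\label{prop:three}
Almost surely, $a(\xi)\le3a^\star(\xi)$ for all $\xi>0$.
\end{proposition}

\begin{proof}
Let $s:=t(2\xi)/4\in[0,\frac14]$. Subadditivity of $\sqrt t$ gives $s\le t(\xi)$. By (\ref{eq:a}) and (\ref{eq:astar}),
\[
3a^\star(\xi)-a(\xi)\ge2a(\xi)-3\Psi(4s)\ge4\Phi(s)-3\Phi(2s)+\tfrac12\Phi(4s).
\]
The right-hand side is zero if $s=0$. Otherwise it is $12s^3$ times the third divided difference of $\Phi$ at the points $0,s,2s,4s$. This is nonnegative, because on $[0,1]$ the function $\Phi$ is a polynomial with $\Phi'''\ge0$.
\end{proof}

\subsection{The bound for homogeneous payoffs}

To obtain a constant smaller than $3$ we must compare different frequencies.

\begin{proposition}\label{prop:homog}
For $0<\beta<2$, almost surely,
\begin{equation}\label{eq:key}
\int\Psi(t(2\xi))\,\omega_\beta(d\xi)\le\frac{2^\beta}{2+2^\beta}\int a\,d\omega_\beta.
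\end{equation}
\end{proposition}

\begin{proof}
We use the scaling rule $\int\varphi(\lambda\xi)\,\omega_\beta(d\xi)=\lambda^{2\beta}\int\varphi\,d\omega_\beta$ and, for $\beta\ne1$, the identity
\begin{equation}\label{eq:ratio}
\frac{4^\beta(2^{-\beta}-\frac12)}{2-\frac124^\beta}=\frac{2^\beta}{2+2^\beta}.
\end{equation}

\textbf{Case 1: $\beta<1$.} By (\ref{eq:t}), $M:=\int\Phi(t)\,d\omega_\beta$ is finite, and (\ref{eq:a}) gives $\int a\,d\omega_\beta=(2-\frac124^\beta)M$. Let $m(s):=\int\min(t,s)\,d\omega_\beta$. For all $y\ge0$,
\[
\Phi(y)=\int_0^1\min(y,s)\,\mu(ds),\qquad\mu(ds):=2N(2N-1)(1-s)^{2N-2}ds,
\]
as one checks by differentiating in $y$. Lemma \ref{lem:scaling} states that $m(2s)\le2^{1-\beta}m(s)$. Hence
\[
\int\Phi(t/2)\,d\omega_\beta=\int_0^1\tfrac12m(2s)\,\mu(ds)\le2^{-\beta}\int_0^1m(s)\,\mu(ds)=2^{-\beta}M.
\]
The left-hand side of (\ref{eq:key}) is therefore at most $4^\beta(2^{-\beta}-\frac12)M$, and (\ref{eq:ratio}) concludes.

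\textbf{Case 2: $\beta>1$.} Define
\[
q(\xi):=2N\kappa\xi^2-\Phi(t(\xi)),\qquad q_0(\xi):=2N\kappa\xi^2-\Phi(\kappa\xi^2).
\]
By (\ref{eq:t}), $q\ge q_0\ge0$ and $q(\xi)=o(\xi^2)$ at $0$. Since $q_0(\xi)=O(\min(\xi^2,\xi^4))$, the integral $M_0:=\int q_0\,d\omega_\beta$ is finite. Formula (\ref{eq:a}) can be written $q(\xi)=2a(\xi/2)+4q(\xi/2)$. Iterating it and using $4^jq(2^{-j}\xi)\to0$, we obtain
\[
q(\xi)=\tfrac12\sum_{j\ge1}4^ja(2^{-j}\xi).
\]
All terms are nonnegative, so Tonelli's theorem gives, in $[0,+\infty]$,
\[
\int a\,d\omega_\beta=\big(\tfrac124^\beta-2\big)\int q\,d\omega_\beta\ge\big(\tfrac124^\beta-2\big)M_0.
\]
On the other hand, $\Psi$ is nondecreasing, so
\[
\Psi(t(\xi))\le\Psi(\kappa\xi^2)=\tfrac12q_0(\xi)-q_0(\xi/\sqrt2).
\]
The left-hand side of (\ref{eq:key}) is therefore at most $4^\beta(\frac12-2^{-\beta})M_0$, and (\ref{eq:ratio}) concludes again.

\textbf{Case 3: $\beta=1$.} Let $\beta\uparrow1$ in Case 1. The functions $a$ and $\Psi(t(2\,\cdot))$ are bounded, nonnegative and independent of $\beta$. Both sides converge, by monotone convergence on $(0,1]$ and dominated convergence on $(1,\infty)$.
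\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Proposition \ref{prop:halmos}, applied for each $u$, we may take $D_{2N}=\Delta Y^\star_{2N}$. The first bound follows from (\ref{eq:spectral}) and Proposition \ref{prop:three}. For the second it suffices to show that, almost surely,
\[
\int a^\star d\omega_\beta\ge\frac2{2+2^\beta}\int a\,d\omega_\beta.
\]
If the right-hand side is finite, this follows from (\ref{eq:astar}) and (\ref{eq:key}). If it is infinite, so is the left-hand side by Proposition \ref{prop:three}.

In the Gaussian model, $1-t(\xi)=e^{-\xi^2/(8N^2)}$. With $\xi=2\sqrt Nz$, formulas (\ref{eq:a}) and (\ref{eq:astar}) become
\[
a=(1-e^{-z^2})^2+\tfrac12(1-e^{-2z^2})^2,\qquad a^\star=1-2e^{-z^2}+\E\big[e^{-4z^2H/N}\big].
\]
Let $C_\beta:=\int(1-e^{-z^2})^2\,\omega_\beta(dz)\in(0,\infty)$. Scaling gives $(4N)^\beta\int a\,d\omega_\beta=(1+2^{\beta-1})C_\beta$. The variable $H$ is hypergeometric with mean $N/2$ and variance at most $N/4$, so $H/N\to\frac12$ in probability. Hence $a^\star\to(1-e^{-z^2})^2$ for each $z$. Since $0\le a^\star\le a$, dominated convergence gives $(4N)^\beta\int a^\star d\omega_\beta\to C_\beta$. This proves the stated limit. Finally, $1+2^{\beta-1}\to3$ as $\beta\uparrow2$, so the constant $3$ is optimal as well.
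\end{proof}

\section{Application to loss probabilities}

Throughout this section the payoff is $\ind_{x\le u}$, so that $I=\Pp(L\le u)$.

\subsection{A bound at a fixed threshold}

The identity below explains the factor $2$ measured in \cite{BCLPT}. The inequality shows that no coupling is more than twice as good as the antithetic level of the next size.

\begin{theorem}\label{thm:fixed}
For every model, every threshold $u$, every $N\ge1$ and every coupling $D_{2N}$,
\[
\E\big[(\Delta Y^S_{2N})^2\big]=2\,\E\big[(\Delta Y^A_{2N})^2\big]\qquad\text{and}\qquad\E\big[D_{2N}^2\big]\ge\tfrac12\,\E\big[(\Delta Y^A_{4N})^2\big].
\]
The constant $\frac12$ is optimal for each $N$.
\end{theorem}

\begin{proof}
Write $p:=\E[Y_N|X]$ and $p':=\E[Y_{2N}|X]$. If $Y_N=Y_N'$, the two half averages lie on the same side of $u$, and $Y_{2N}$ takes the same value. Therefore
\begin{equation}\label{eq:ind}
\Delta Y^A_{2N}=\big(Y_{2N}-\tfrac12\big)\ind_{Y_N\ne Y_N'},\qquad\E\big[(\Delta Y^A_{2N})^2\big|X\big]=\tfrac12p(1-p)=\tfrac12\Var[Y_N|X].
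\end{equation}
The standard and antithetic levels have the same mean, so the identity follows from (\ref{eq:source}).

The event $\{Y_N=Y_N'=1\}$ has conditional probability $p^2$ and is contained in $\{Y_{2N}=1\}$. On the rest of $\{Y_{2N}=1\}$ we have $\Delta Y^A_{2N}=\frac12$. Since $Y_{2N}$ is $\mathcal G$-measurable,
\[
\E[\Delta Y^\star_{2N}Y_{2N}|X]=\E[\Delta Y^A_{2N}Y_{2N}|X]=\tfrac12(p'-p^2).
\]
Put $v:=p'(1-p')$ and $b:=p'-p=\E[\Delta Y^\star_{2N}|X]$. The conditional covariance of $\Delta Y^\star_{2N}$ and $Y_{2N}$ is then $\frac12(p'-p^2)-p'b=\frac12(v-b^2)$. Consequently
\[
0\le\Var\big[\Delta Y^\star_{2N}-\tfrac12Y_{2N}\big|X\big]=\E\big[(\Delta Y^\star_{2N})^2\big|X\big]-\tfrac14v-\tfrac12b^2.
\]
By (\ref{eq:ind}) at the next size, $v=2\,\E[(\Delta Y^A_{4N})^2|X]$. Taking expectations and using Proposition \ref{prop:halmos} proves the inequality.

For optimality, let $Z$ be Bernoulli with parameter $\eta$, independent of $X$, and take $u=0$. Then $p=(1-\eta)^N$. As $\eta\to0$, (\ref{eq:ind}) gives $\E[(\Delta Y^A_{2N})^2]\sim N\eta/2$ and $\E[(\Delta Y^A_{4N})^2]\sim N\eta$.
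\end{proof}

\begin{remark}\label{rem:single}
No constant independent of $N$ allows $\Delta Y^A_{4N}$ to be replaced by $\Delta Y^A_{2N}$. In the same Bernoulli model take $u=1-\frac1{2N}$. Then $\Delta Y^\star_{2N}$ vanishes when fewer than $N$ samples equal $1$, and it equals $\binom{2N}N^{-1}$ when exactly $N$ do. As $\eta\to0$,
\[
\E\big[(\Delta Y^\star_{2N})^2\big]\sim\binom{2N}N^{-1}\eta^N,\qquad\E\big[(\Delta Y^A_{2N})^2\big]\sim\tfrac12\eta^N.
\]
\end{remark}

\subsection{The whole distribution function}

For indicators, Theorem \ref{thm:sharp} also controls integrated variances. Let
\[
b_N:=\sup_{u\in\R}\big|\Pp(\hat E_{2N}\le u)-\Pp(\hat E_N\le u)\big|.
\]
By (\ref{eq:ind}), $b_N\le\frac14$. If $L$ has no atoms, its distribution function is the uniform limit of those of $\hat E_N$, and so $b_N\to0$.

\begin{corollary}
For every square-integrable model, every $N\ge1$ and every family of couplings,
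\[
\cE[D_{2N}]\ge(2-\sqrt2)\,\cE[\Delta Y^A_{2N}]=\frac{\cE[\Delta Y^S_{2N}]}{2+\sqrt2}
\]
and
\[
\int_\R\Var[D_{2N}(u)]\,du\ge\frac{2-\sqrt2-2b_N}{1-2b_N}\int_\R\Var[\Delta Y^A_{2N}(u)]\,du.
\]
The last factor is always at least $3-2\sqrt2$.
\end{corollary}

\begin{proof}
The first line is Theorem \ref{thm:sharp} with $\beta=\frac12$, combined with Theorem \ref{thm:fixed}. By (\ref{eq:ind}), $|\Delta Y^A_{2N}(u)|$ equals $\frac12$ when $u$ lies between the two half averages, and vanishes otherwise. Hence $e:=\cE[\Delta Y^A_{2N}]=\frac12\E|W_B|$ is finite, and
\[
c:=\int_\R\big(\E[\Delta Y^A_{2N}(u)]\big)^2du\le b_N\int_\R\E|\Delta Y^A_{2N}(u)|\,du=2b_Ne.
\]
We may assume $e>0$. The ratio of the integrated variances is at least $((2-\sqrt2)e-c)/(e-c)$, which decreases in $c$. Substituting $c=2b_Ne$, and then $b_N=\frac14$, gives the two claims.
\end{proof}

The terms of (\ref{eq:mlmc}) are independent, and a change of coupling leaves the bias and the sampling cost unchanged. The smallest of these factors over the levels therefore also applies to the integrated mean squared error of the multi-level distribution function, for any weights and any allocation.

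\subsection{Reaching the constant at a fixed threshold}

The constant $2-\sqrt2$ is also the limiting ratio at a single threshold in regular models.

\begin{assumption}\label{ass:local}
There are $\epsilon,\sigma_0,C>0$ with the following properties.
\begin{enumerate}
\item On $(u-\epsilon,u+\epsilon)$, the law of $L$ has a bounded density $\rho$, continuous and positive at $u$.
\item On the event $\{|L-u|<\epsilon\}$, we have $\sigma(X)\ge\sigma_0$ and $\E[|Z-L|^3|X]\le C$.
\item A version of the conditional law of $\sigma(X)$ given $L=\ell$ is weakly continuous at $\ell=u$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass:local}, let $V^A:=\rho(u)\,\E[\sigma(X)|L=u]/\sqrt{2\pi}$. As $N\to\infty$,
\begin{align*}
\sqrt{2N}\,\Var[\Delta Y^S_{2N}]&\to2V^A,&\sqrt{2N}\,\Var[\Delta Y^{(k)}_{2N}]&\to\Big(2-\sqrt2+\frac{\sqrt2-1}k\Big)V^A,\\
\sqrt{2N}\,\Var[\Delta Y^A_{2N}]&\to V^A,&\sqrt{2N}\,\Var[\Delta Y^\star_{2N}]&\to(2-\sqrt2)V^A.
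\end{align*}
In particular, all couplings satisfy $\liminf_{N\to\infty}\sqrt{2N}\,\Var[D_{2N}]\ge(2-\sqrt2)V^A$.
\end{theorem}

\begin{proof}
Let $B,B'$ be independent uniform halves, and put $w:=\min(|W_B|,|W_{B'}|)$. By (\ref{eq:ind}),
\[
\E\big[(\Delta Y^\star_{2N})^2\big|X\big]=\E[\Delta_B\Delta_{B'}|X]=\tfrac14\Pp\big(-w\le u-\hat E_{2N}<w\,\big|\,X\big).
\]
Let $\epsilon_i,\epsilon_i'\in\{-1,1\}$ record whether $i$ belongs to $B$ and to $B'$. Then
\[
\frac{\sqrt{2N}}{\sigma(X)}\big(\hat E_{2N}-L,\,W_B,\,W_{B'}\big)=\sum_{i=1}^{2N}\frac{Z_i-L}{\sigma(X)\sqrt{2N}}\,(1,\epsilon_i,\epsilon_i').
\]
Given $(X,B,B')$, the summands are independent and centered. The covariance matrix of the sum is the identity, except that the last two coordinates have covariance $2H/N-1$, which tends to $0$ in probability. By Lyapunov's theorem, the conditional law of this vector given $X=x_N$ converges to that of a standard Gaussian vector $(G_0,G_1,G_2)$, along any sequence $(x_N)$ satisfying the bounds in the second condition.

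Define the continuous function $\chi(y):=\frac14\Pp\big(|G_0-y|<\min(|G_1|,|G_2|)\big)$, and let $S:=\sqrt{2N}(u-L)$. Fix $s_0>0$. On $\{|S|\le s_0\}$ the ratio $S/\sigma(X)$ is bounded for large $N$, and the boundary of the event defining $\chi$ has Gaussian measure zero. Arguing along subsequences on which this ratio converges, we obtain
\[
\E\big[(\Delta Y^\star_{2N})^2\big|X\big]-\chi\big(S/\sigma(X)\big)\longrightarrow0\quad\text{uniformly on }\{|S|\le s_0\}.
\]
This event has probability $O(N^{-1/2})$. The change of variable $L=u-s/\sqrt{2N}$, the first and third conditions, and dominated convergence give
\[
\sqrt{2N}\,\E\big[(\Delta Y^\star_{2N})^2\ind_{|S|\le s_0}\big]\longrightarrow\rho(u)\int_{-s_0}^{s_0}\E\big[\chi(s/\sigma(X))\,\big|\,L=u\big]\,ds.
\]
For the remaining scenarios, (\ref{eq:ind}) and Chebyshev's inequality give
\[
\E\big[(\Delta Y^\star_{2N})^2\big|X\big]\le\E\big[(\Delta Y^A_{2N})^2\big|X\big]\le\frac{\sigma^2(X)}{2N(L-u)^2}.
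\]
After multiplication by $\sqrt{2N}$, the event $\{|S|>s_0,\ |L-u|<\epsilon\}$ contributes $O(1/s_0)$ uniformly in $N$, because $\rho$ and $\sigma(X)$ are bounded there. The event $\{|L-u|\ge\epsilon\}$ contributes $O(N^{-1/2})$, because $\E[\sigma^2(X)]<\infty$. Letting $s_0\to\infty$, we find
\[
\sqrt{2N}\,\E\big[(\Delta Y^\star_{2N})^2\big]\longrightarrow\rho(u)\,\E[\sigma(X)|L=u]\int_\R\chi.
\]
Since $2\max(|G_1|,|G_2|)=|G_1+G_2|+|G_1-G_2|$,
\[
\int_\R\chi=\tfrac12\E\min(|G_1|,|G_2|)=\tfrac12(2-\sqrt2)\E|G_1|=\frac{2-\sqrt2}{\sqrt{2\pi}}.
\]
For $\Delta Y^A_{2N}$ the same argument applies with $w=|W_B|$, and the integral is $\frac12\E|G_1|=1/\sqrt{2\pi}$. The other two second moments follow from Theorem \ref{thm:fixed} and (\ref{eq:ksplit}). Finally, the common mean of these couplings is at most $\E|\Delta Y^A_{2N}|=2\,\E[(\Delta Y^A_{2N})^2]=O(N^{-1/2})$ in absolute value. Its square is negligible, so the variances have the same limits.
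\end{proof}

Table \ref{tab:k} lists the resulting ratios. Under Assumption \ref{ass:local}, eight random splittings asymptotically remove $36\%$ of the antithetic variance, and no coupling removes as much as $42\%$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccccc}
\hline
Coupling&Standard&Antithetic&$k=2$&$k=4$&$k=8$&$k=16$&Complete\\
\hline
Variance ratio&$2$&$1$&$0.793$&$0.689$&$0.638$&$0.612$&$0.586$\\
\hline
\end{tabular}
\caption{Limiting level variances relative to the antithetic level, computed from Theorem \ref{thm:limit}.}
\label{tab:k}
\end{table}

\begin{thebibliography}{99}
\bibitem{GJ} M.~B. Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Science}, 56(10), 2010.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem{LP} V.~Lemaire and G.~Pagès. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli}, 23(4A), 2017.
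\bibitem{BCLPT} A.~Boumezoued, A.~Cherchali, V.~Lemaire, G.~Pagès and M.~Truc. Optimized Multi-Level Monte Carlo parametrization and antithetic sampling for nested simulations. arXiv:2510.18995, 2025.
\bibitem{HA} A.-L. Haji-Ali. \emph{Pedestrian flow in the mean-field limit}. Master's thesis, KAUST, 2012.
\bibitem{BHR} K.~Bujok, B.~M. Hambly and C.~Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodology and Computing in Applied Probability}, 17, 2015.
\bibitem{GLP} D.~Giorgi, V.~Lemaire and G.~Pagès. Weak error for nested multilevel Monte Carlo. \emph{Methodology and Computing in Applied Probability}, 22, 2020.
\bibitem{LLSZ} G.~Liang, S.~Lin, Z.-J.~M. Shen and K.~Zhang. Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986, 2026.
\bibitem{GHA} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7(2), 2019.
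\bibitem{XW} Y.~Xu and X.~Wang. Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122, 2026.
\bibitem{Halmos} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17(1), 1946.
\bibitem{BTDS} J.~Burroni, K.~Takatsu, J.~Domke and D.~Sheldon. U-statistics for importance-weighted variational inference. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19(3), 1948.
\bibitem{Nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9(3), 1981.
\bibitem{DKS} A.~Dembo, A.~Kagan and L.~A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7(2), 2001.
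\bibitem{Haagerup} U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Mathematica}, 70, 1981.
\bibitem{NP} F.~L. Nazarov and A.~N. Podkorytov. Ball, Haagerup, and distribution functions. In \emph{Complex Analysis, Operators, and Related Topics}. Birkhäuser, 2000.
\bibitem{BO} A.~M. Bruckner and E.~Ostrow. Some function classes related to the class of convex functions. \emph{Pacific Journal of Mathematics}, 12, 1962.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Technical lemmas for Section \ref{sec:sharp}}\label{apx}

The first lemma collects classical properties of characteristic functions.

\begin{lemma}\label{lem:t}
Let $V$ be a real random variable with finite variance $2\kappa$, and let $t(\xi)=1-|\E e^{i\xi V}|$. Then $t$ is continuous with values in $[0,1]$, $\sqrt t$ is subadditive, and (\ref{eq:t}) holds.
\end{lemma}

\begin{proof}
We have $2t(\xi)=\min_{\theta\in\R}\E|e^{i\xi V}-e^{i\theta}|^2$. Subadditivity follows from Minkowski's inequality and
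\[
|e^{i(\xi+\xi')V}-e^{i(\theta+\theta')}|\le|e^{i\xi V}-e^{i\theta}|+|e^{i\xi'V}-e^{i\theta'}|.
\]
The choice $\theta=\xi\,\E V$ gives $t(\xi)\le\kappa\xi^2$. Continuity and the limit in (\ref{eq:t}) follow from the continuity of the characteristic function and its second-order expansion at $0$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Let $H=|B\cap B'|$, where $B$ and $B'$ are independent uniform halves. For $y\in[0,1]$, with the convention $0^0=1$,
\[
\E[y^{2H}]\ge\Big(\frac{1+y}2\Big)^{2N}.
\]
\end{lemma}

\begin{proof}
We have $\Pp(H=h)=\binom Nh^2/\binom{2N}N$, so Parseval's identity gives
\[
\binom{2N}N\E[y^{2H}]=\frac1{2\pi}\int_0^{2\pi}|1+ye^{i\theta}|^{2N}d\theta.
\]
Taking the real part of $e^{-i\theta/2}(1+ye^{i\theta})$ shows that
\[
|1+ye^{i\theta}|\ge(1+y)|\cos(\theta/2)|=\frac{1+y}2\,|1+e^{i\theta}|.
\]
Insert this bound in the integral and use the same identity at $y=1$.
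\end{proof}

The last lemma is the main step in Case 1 of Proposition \ref{prop:homog}. Integrals of characteristic functions against $\omega_\beta$ appear in Haagerup's work on the Khintchine inequality \cite{Haagerup}, and their study through level sets follows Nazarov--Podkorytov \cite{NP}. Here the characteristic function is arbitrary, and subadditivity takes the place of an explicit formula. The averaging in the first step is analogous to that of Bruckner--Ostrow \cite{BO} for superadditive functions.

\begin{lemma}\label{lem:scaling}
Let $0<\beta<1$. Let $t:[0,\infty)\to[0,1]$ be continuous, with $\sqrt t$ subadditive and $t(\xi)\le\kappa\xi^2$ for some $\kappa\ge0$. Then $m(s):=\int\min(t,s)\,d\omega_\beta$ is finite, and $s\mapsto s^{\beta-1}m(s)$ is nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} For $x>0$ let $Q(x):=\int_0^xt(\xi)\,d\xi/\xi$. Average the inequality $\sqrt{t(x)}\le\sqrt{t(\xi)}+\sqrt{t(x-\xi)}$ over $\xi\in(0,x)$. By the Cauchy--Schwarz inequality,
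\[
\sqrt{t(x)}\le\frac2x\int_0^x\sqrt{t(\xi)}\,d\xi\le\frac2x\Big(Q(x)\,\frac{x^2}2\Big)^{1/2}=\sqrt{2Q(x)}.
\]
Thus $xQ'(x)=t(x)\le2Q(x)$, so $Q(x)/x^2$ is nonincreasing. In particular $Q(\xi)\ge Q(x)\xi^2/x^2$ for $\xi\le x$. We integrate by parts, noting that the boundary term at $0$ vanishes because $Q(\xi)\le\kappa\xi^2/2$:
\begin{equation}\label{eq:step1}
\int_0^xt\,d\omega_\beta=\frac{Q(x)}{x^{2\beta}}+2\beta\int_0^x\frac{Q(\xi)}{\xi^{1+2\beta}}\,d\xi\ge\frac{Q(x)}{(1-\beta)x^{2\beta}}\ge\frac{t(x)}{2(1-\beta)x^{2\beta}}.
\end{equation}

\textbf{Step 2.} The bound $t\le\min(1,\kappa\xi^2)$ shows that $m$ is finite. With $G(s):=\omega_\beta(\{t>s\})$ we have $m(s)=\int_0^sG$. Hence $m$ is absolutely continuous and $m'=G$ almost everywhere.

Fix $s>0$ with $G(s)>0$, and let $x>0$ be the first point at which $t$ equals $s$. Then $\{t>s\}\subset(x,\infty)$, so $G(s)\le x^{-2\beta}/(2\beta)$. By (\ref{eq:step1}),
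\[
m(s)\ge\int_0^xt\,d\omega_\beta+sG(s)\ge\frac\beta{1-\beta}\,sG(s)+sG(s)=\frac{sG(s)}{1-\beta}.
\]
The inequality $sG(s)\le(1-\beta)m(s)$ also holds when $G(s)=0$. Therefore $sm'(s)\le(1-\beta)m(s)$ almost everywhere, which proves the monotonicity.
\end{proof}

\end{document}
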